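\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A short proof of the variational Bernstein--von Mises theorem for low-dimensional parameters in high-dimensional linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castillo, L'Huillier, Ray and Travis proved a Bernstein--von Mises theorem for a variational posterior on a fixed or growing number of coordinates in sparse linear regression. We give a short, self-contained proof. The original argument imports the contraction of the nuisance parameter from earlier work. We derive it from one pointwise inequality and Jensen's inequality, with no concentration result for the exact posterior. The Gaussian limit then takes a few lines, in all dimensions at once. Three of the original restrictions turn out to be unnecessary.
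\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{eq:model}
Y=X\beta+\eps,\qquad \eps\sim\N_n(0,I_n),
\end{equation}
where $X$ is a deterministic $n\times p$ matrix, $p$ may be much larger than $n$, and the true parameter $\beta^0$ is sparse. The aim is to quantify the uncertainty about the first $k=k_n$ coordinates $\beta_{1:k}$, the remaining ones being a nuisance parameter.

A frequentist solution is to debias the LASSO \citep{ZZ14}. \citet{Y19} found a Bayesian counterpart by reparametrizing the model so that the likelihood factorizes. \citet{CLRT} made this approach scalable, by putting a model selection prior with Laplace slabs on the nuisance parameter and replacing its posterior by a mean-field variational Bayes (VB) approximation. Their main result is a Bernstein--von Mises (BvM) theorem: the resulting law of $\beta_{1:k}$ is asymptotically Gaussian in total variation, with the correct centre and covariance. No condition is placed on the size of the non-zero coefficients.

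The only proof of this theorem that we know has three layers. The first consists of exponential bounds on the dimension and the error of the exact posterior, due to \citet{CSV15}. In the second, \citet{RS22} transfer these bounds to the VB posterior, after bounding the divergence between the two distributions by successive localizations. In the third, \citet{CLRT} condition on the contraction event and show that the posterior of the transformed target is both nearly Gaussian and nearly invariant under small shifts. For each of these two properties they split an integral over a growing ball and its complement, with the help of three technical lemmas.

We replace all three layers. For the first two, we bound the expected likelihood ratio on the usual LASSO event by the smaller of two immediate estimates. A single quadratic inequality, used twice, shows that this bound pays both for recentring the Laplace slabs at the truth and for a penalty on distant parameters. What remains is a geometric series. For the third layer, we pass to the Gaussian distribution \emph{before} applying the shift. Only a Gaussian then has to be shifted, and no conditioning or truncation is needed. The whole proof uses only the Jensen and Cauchy--Schwarz inequalities and elementary Gaussian computations.

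Several ingredients come from earlier work. Comparing the VB objective with its value at a Gaussian centred at the truth is standard in the general theory \citep{AR20,YPB20,ZG20}. The closest argument is that of \citet{HZZ26}, who use this comparison and a change of measure to prove VB contraction in sparse regression without going through the exact posterior. They work with a different, polynomially tailed slab, and restrict the size of the signal. \citet{LGL26} obtain contraction for Gaussian slabs and bounded coefficients. Neither result covers the present setting, where the prior cost $\lambda\|\beta^0_{-k}\|_1$ of the truth is unbounded and must be cancelled. Cancelling it through compatibility, while keeping part of the Laplace exponent for integration, is an idea of \citet{CSV15}. Applying the entropy inequality to a multiple of an indicator follows \citet{RS22}. Comparing two Gaussians conditionally on the nuisance parameter appears in \citet{Y19}, for a Gaussian prior and a weaker metric. Our contribution is the pointwise inequality \eqref{eq:pointwise}, which lets these ideas be applied in one pass, together with the shorter passage to the Gaussian limit.

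\textbf{Organization.} Section \ref{sec:method} recalls the method. Section \ref{sec:theory} states the results and checks that they contain the original theorem, and Section \ref{sec:discussion} is a brief discussion. The complete proof is in Appendix \ref{sec:proofs}. Appendix \ref{sec:noise} gives an example on non-Gaussian noise and is not part of the proof.

\textbf{Notation.} The subscripts $1{:}k$ and $-k$ select the first $k$ and the last $p-k$ coordinates of a vector, or columns of a matrix. For a matrix $A$, let $\|A\|$ and $\|A\|_{(1)}$ be the largest $\ell_2$-norm and the largest $\ell_1$-norm of a column. Thus $\|Av\|_2\le\|A\|\|v\|_1$ and $\|Av\|_1\le\|A\|_{(1)}\|v\|_1$. The support of $v$ is $S_v$. We write $\varphi_k$ for the $\N_k(0,I_k)$ density, $\Phi$ for the standard normal distribution function, $\KL$ for the Kullback--Leibler divergence, and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. Probability and expectation under $\beta=\beta^0$ are $P_0$ and $E_0$, and $s_0=|S_{\beta^0}|$.

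\section{Methodology}\label{sec:method}

This section describes the procedure of \citet{CLRT}, directly for general $k$.

\subsection{Prior and posterior}

Let $X_{1:k}$ have rank $k$. Put $d=p-k$ and
\begin{gather*}
\Sigma=(X_{1:k}^TX_{1:k})^{-1},\qquad L=\Sigma^{1/2},\qquad H=X_{1:k}\Sigma X_{1:k}^T,\\
\Gamma=\Sigma X_{1:k}^TX_{-k},\qquad W=(I_n-H)X_{-k},\qquad z=\Sigma X_{1:k}^TY.
\end{gather*}
The new parameters are $\theta=\beta_{-k}\in\R^d$ and $\beta^*=\beta_{1:k}+\Gamma\theta\in\R^k$. Throughout, we abbreviate
\[
\theta^0=\beta^0_{-k},\qquad h=\theta-\theta^0,\qquad S=S_{\theta^0},\qquad s=|S|\le s_0.
\]

\begin{definition}[Prior]\label{def:prior}
The parameters $\beta^*$ and $\theta$ are independent. The first has a positive, possibly improper, density $g$. The second has the model selection prior
\begin{equation}\label{eq:prior}
d\Pi(\theta)=\sum_{J\subseteq\{1,\dots,d\}}\frac{\nu(|J|)}{\binom{d}{|J|}}\Big(\frac\lambda2\Big)^{|J|}e^{-\lambda\|\theta\|_1}\,d\theta_J\,\delta_0(d\theta_{J^c}),
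\end{equation}
where $\nu$ is a probability distribution on $\{0,\dots,d\}$ and $\lambda>0$. For fixed constants $A_1,\dots,A_4>0$, these satisfy
\begin{gather}
A_1d^{-A_3}\nu(j-1)\le\nu(j)\le A_2d^{-A_4}\nu(j-1),\qquad j=1,\dots,d,\label{eq:nu}\\
\|W\|/d\le\lambda\le2\bar\lambda,\qquad \bar\lambda=2\|W\|\sqrt{\log d}.\label{eq:lambda}
\end{gather}
\end{definition}

Under $P_0$ we have $H(Y-X\beta)=X_{1:k}(z-\beta^*)$ and $(I_n-H)(Y-X\beta)=(I_n-H)\eps-Wh$. Hence
\[
\|Y-X\beta\|_2^2=\|U\|_2^2+\|(I_n-H)\eps-Wh\|_2^2,\qquad U:=L^{-1}(\beta^*-z).
\]
The posterior therefore makes $U$ and $\theta$ independent, with laws
\begin{equation}\label{eq:posterior}
\pi(u\mid Y)\propto\varphi_k(u)\,g(z+Lu),\qquad d\Pi(\theta\mid Y)\propto R(\theta)\,d\Pi(\theta),
\end{equation}
where $R(\theta)=\exp(\eps^TWh-\frac12\|Wh\|_2^2)$ is the likelihood ratio of $\theta$ to $\theta^0$.

\subsection{Variational approximation}

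Let $\hat Q_{-k}$ be a measurable minimizer of $\KL(Q\,\|\,\Pi(\cdot\mid Y))$ over the mean-field family
\[
\mathcal Q=\Big\{\bigotimes_{i=1}^d\big[q_i\N(\mu_i,\tau_i^2)+(1-q_i)\delta_0\big]:\ q_i\in[0,1],\ \mu_i\in\R,\ \tau_i>0\Big\}.
\]
By \eqref{eq:posterior}, this is the same as minimizing
\begin{equation}\label{eq:F}
F(Q)=\KL(Q\,\|\,\Pi)-\int\log R\,dQ.
\end{equation}
The VB posterior $\hat Q$ draws $\theta\sim\hat Q_{-k}$ and, independently, $U$ from its exact posterior. It then returns $\beta_{1:k}=z+LU-\Gamma\theta$.

\section{Theoretical guarantees}\label{sec:theory}

Let $\hat\beta$ be any centring sequence of the form
\begin{equation}\label{eq:centre}
\hat\beta=\beta^0_{1:k}+\Sigma X_{1:k}^T\eps+Lr_n,\qquad \|r_n\|_2=o_{P_0}(1).
\end{equation}
The conditions on the design involve two quantities from \citet{CSV15}.

\begin{definition}[Compatibility and sparse singular values]
With the convention $\inf\emptyset=\infty$, set
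\begin{align*}
\phi(S)&=\inf\Big\{\frac{\|Wv\|_2|S|^{1/2}}{\|W\|\|v_S\|_1}:\ \|v_{S^c}\|_1\le7\|v_S\|_1,\ v_S\ne0\Big\},\\
\tilde\phi(m)&=\inf\Big\{\frac{\|Wv\|_2}{\|W\|\|v\|_2}:\ 1\le|S_v|\le m\Big\},\qquad m\ge0.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:bvm}
Take the prior of Definition \ref{def:prior} and let $d\to\infty$. Suppose that, for a constant $c_0\in(0,1]$ and some $\rho_n\to\infty$,
\begin{equation}\label{eq:design}
\phi(S)\ge c_0,\qquad\tilde\phi(\rho_ns)\ge c_0,\qquad \eta_n:=\frac{\|HX_{-k}\|}{\|W\|}\,\rho_ns_0\sqrt{\log p}\to0.
\end{equation}
Suppose also that $|\log g(u)-\log g(v)|\le c\|u-v\|_1$ for all $u,v\in\R^k$, where $c=c_n\ge0$ satisfies
\begin{equation}\label{eq:c}
ck\|L\|_{(1)}\to0.
\end{equation}
Then the semiparametric BvM holds:
\[
\Delta_n:=\big\|\Law_{\hat Q}\big(L^{-1}(\beta_{1:k}-\hat\beta)\big)-\N_k(0,I_k)\big\|_{TV}\xrightarrow{P_0}0.
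\]
\end{theorem}

This contains Theorem 1 of \citet{CLRT}, which treats $k=1$, as well as the extension to growing $k$ in their supplement. The hypotheses correspond as follows.
\begin{itemize}
\item Their projected design $\check W$ has the same Gram matrix as $W$, and so the same column norms, $\phi$ and $\tilde\phi$. Their regime $p\ge n\to\infty$, $k=o(n)$ gives $d\to\infty$.
\item They assume $\tilde\phi(m')\ge c_0$ for $m'=\big(2+\frac{4\rho_n}{A_4}(1+\frac{16\lambda}{\phi(S)^2\bar\lambda})\big)s$. As $\tilde\phi$ is non-increasing, their conditions imply \eqref{eq:design} with $4\rho_n/A_4$ in place of $\rho_n$.
\item For $k=1$ we have $L=1/\|X_1\|_2$, so \eqref{eq:c} reads $c=o(\|X_1\|_2)$. Also $\|HX_{-1}\|=\|X_1\|_2\max_{i\ge2}|\gamma_i|$ with $\gamma_i=X_1^TX_i/\|X_1\|_2^2$, so $\eta_n\to0$ is their design condition.
\item For general $k$, \eqref{eq:c} is their condition on log-Lipschitz priors. The improper prior $g\propto1$ is the case $c=0$.
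\end{itemize}
Three of their restrictions have been dropped: $s_0=o(n)$, $\lambda=O(\|W\|\sqrt{\log d}/s_0)$, and the stronger design condition $k\eta_n\to0$ for log-Lipschitz priors.

The main step is the following finite-sample bound. It takes the place of Theorem 1 of \citet{RS22} in the original proof.

\begin{proposition}[Contraction of the nuisance parameter]\label{prop:contraction}
Assume \eqref{eq:nu} and \eqref{eq:lambda}, with $d\ge3$ and $d^{A_4/2}\ge4A_2$. Let $m>0$ and $c_0\in(0,1]$ satisfy $\phi(S)\ge c_0$ and $\tilde\phi(m)\ge c_0$, and set
\[
B=\Big\{\theta\in\R^d:\ |S_{\theta-\theta^0}|>m\ \text{ or }\ \|\theta-\theta^0\|_1>\frac{m\sqrt{\log d}}{2\|W\|}\Big\}.
\]
Then, for a constant $C$ depending only on $c_0,A_1,A_3,A_4$,
\[
E_0\,\hat Q_{-k}(B)\le\frac2d+\frac Cm\Big(s+\frac1{\log d}\Big).
\]
\end{proposition}

\begin{remark}[Non-Gaussian noise]\label{rem:noise}
The law of $\eps$ enters the proof only through $E_0R(\theta)\le1$ and a tail bound. Both remain valid if $E_0e^{v^T\eps}\le e^{\|v\|_2^2/2}$ for all $v\in\R^n$. Remark 1 of \citet{CLRT} goes further, stating that it is enough to have $\|W^T\eps\|_\infty\le C\|W\|\sqrt{\log d}$ with probability tending to one. We do not claim this extension: Appendix \ref{sec:noise} shows that it needs an additional assumption. Their theorems, which are stated for Gaussian noise, are not affected.
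\end{remark}

\section{Discussion}\label{sec:discussion}

The proof uses the optimality of $\hat Q_{-k}$ once, to say that $F(\hat Q_{-k})\le F(Q_0)$ for one explicit $Q_0$. The results therefore hold for every variational family that contains $Q_0$. They also hold, with a larger $C$, for approximate minimizers whose error is at most a fixed multiple of $1+s\log d$, as in \citet{HZZ26}. In particular, it does not matter whether the minimum is attained.

The correlation between target and nuisance columns also enters once, through the bound $\|HX_{-k}h\|_2\le\|HX_{-k}\|\|h\|_1$. For the strongly correlated designs that \citet{CLRT} study numerically, this shift is no longer negligible, and our argument does not apply.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:contraction}}

Set $\ell=\log d$, $K=50/c_0^2$ and $\alpha=\min(1,2A_4/K)$. Define the following non-random functions of $\theta$:
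\[
x=\bar\lambda\|h\|_1,\qquad D=\max\big(0,\ \tfrac12\|Wh\|_2^2-x\big),\qquad f=\alpha m\ell\,\one_B.
\]
In this notation $B=\{|S_h|>m\text{ or }x>m\ell\}$.

\medskip\noindent\textbf{Step 1: A pointwise inequality.}
We show that for every $\theta\in\R^d$, with $C_1=12K+A_4/2$,
\begin{equation}\label{eq:pointwise}
f-D+\lambda\|\theta^0\|_1-\lambda\|\theta\|_1\ \le\ C_1s\ell+\tfrac12A_4|S_\theta|\ell-\tfrac12\lambda\|h\|_1.
\end{equation}
The tool is the implication, valid for any $N\ge0$,
\begin{equation}\label{eq:quadratic}
c_0\|W\|\|h\|_1\le\sqrt N\,\|Wh\|_2\quad\Longrightarrow\quad4x\le D+KN\ell.
\end{equation}
Indeed, the premise gives $5x\le10c_0^{-1}\sqrt{N\ell}\,\|Wh\|_2\le\frac12\|Wh\|_2^2+KN\ell$.

We first apply this to the slabs. Since $\theta^0$ vanishes off $S$, we have $\|\theta^0\|_1-\|\theta\|_1\le\|h_S\|_1-\|h_{S^c}\|_1$, and so
\begin{equation}\label{eq:slab}
\lambda\|\theta^0\|_1-\lambda\|\theta\|_1+\tfrac12\lambda\|h\|_1\ \le\ \lambda\big(2\|h_S\|_1-\tfrac12\|h\|_1\big)\ \le\ \tfrac34D+12Ks\ell.
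\end{equation}
The second inequality needs proof only if the middle term is positive, that is, if $\|h\|_1<4\|h_S\|_1$. In that case $\phi(S)\ge c_0$ gives the premise of \eqref{eq:quadratic} with $N=16s$, and the middle term is at most $\frac32\lambda\|h\|_1\le3x$.

We next apply it to the set $B$, to get $4m\ell\,\one_B\le D+K|S_h|\ell$. This is immediate if $\theta\notin B$ or $|S_h|>m$. Otherwise $x>m\ell$ and $1\le|S_h|\le m$. Then $\tilde\phi(m)\ge c_0$ and $\|h\|_1\le|S_h|^{1/2}\|h\|_2$ give the premise of \eqref{eq:quadratic} with $N=|S_h|$, and the claim follows. Multiplying it by $\alpha/4$ and using $|S_h|\le s+|S_\theta|$ yields
\[
f\le\tfrac14D+\tfrac12A_4(s+|S_\theta|)\ell.
\]
Adding this to \eqref{eq:slab} proves \eqref{eq:pointwise}.

\medskip\noindent\textbf{Step 2: Integration against the prior.}
Let $\Omega=\{\|W^T\eps\|_\infty\le\bar\lambda\}$. A union bound gives $P_0(\Omega^c)\le2de^{-2\ell}=2/d$. We have $E_0R(\theta)=1$, and on $\Omega$ we also have $R(\theta)\le\exp(x-\frac12\|Wh\|_2^2)$. Keeping the better of these two estimates gives
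\[
E_0[\one_\Omega R(\theta)]\le e^{-D}.
\]
Now consider
\[
V=\frac{e^{\lambda\|\theta^0\|_1}}{\nu(0)}\int e^fR\,d\Pi.
\]
To bound $E_0[\one_\Omega V]$, use Fubini's theorem and the bound $e^{-D}$, and write out the prior \eqref{eq:prior}. The exponent that appears is the left-hand side of \eqref{eq:pointwise}. After applying that inequality, each coordinate $i\in J$ contributes $\int\frac\lambda2e^{-\lambda|t-\theta_i^0|/2}\,dt=2$, and each other coordinate a factor of at most one. By \eqref{eq:nu},
\begin{equation}\label{eq:V}
E_0[\one_\Omega V]\le d^{C_1s}\sum_{j=0}^d\frac{\nu(j)}{\nu(0)}\big(2d^{A_4/2}\big)^j\le d^{C_1s}\sum_{j\ge0}\big(2A_2d^{-A_4/2}\big)^j\le2d^{C_1s}.
\end{equation}

\medskip\noindent\textbf{Step 3: Comparison with a Gaussian at the truth.}
Let $Q_0\in\mathcal Q$ have factors $\N(\theta_i^0,\|W\|^{-2})$ for $i\in S$ and $\delta_0$ for $i\notin S$. Under $Q_0$ the coordinates of $h$ are independent and centred. Hence $-\int\log R\,dQ_0\le s/2$ and $\int\|\theta\|_1\,dQ_0\le\|\theta^0\|_1+s/\|W\|$. Only the term $J=S$ of \eqref{eq:prior} charges the set $\{S_\theta=S\}$, which carries $Q_0$, and each Gaussian factor has entropy $\log(\sqrt{2\pi e}/\|W\|)$. Therefore
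\begin{align*}
F(Q_0)&\le\log\frac{\binom ds}{\nu(s)}+s\log\frac{2\|W\|}{\sqrt{2\pi}\,\lambda}+\frac{s\lambda}{\|W\|}+\lambda\|\theta^0\|_1\\
&\le C_2s\ell+\lambda\|\theta^0\|_1-\log\nu(0),
\end{align*}
with $C_2=6+A_3+|\log A_1|$. The second line uses $\binom ds\le d^s$, $\nu(s)\ge\nu(0)(A_1d^{-A_3})^s$, \eqref{eq:lambda} and $\ell\ge1$.

Since $F(\hat Q_{-k})\le F(Q_0)<\infty$, the density $q=d\hat Q_{-k}/d\Pi$ exists. By \eqref{eq:F} and Jensen's inequality,
\[
\int f\,d\hat Q_{-k}=F(\hat Q_{-k})+\int\log\frac{e^fR}{q}\,d\hat Q_{-k}\le F(Q_0)+\log\int e^fR\,d\Pi\le C_2s\ell+\log V.
\]
The left-hand side equals $\alpha m\ell\,\hat Q_{-k}(B)$. By Jensen's inequality again and \eqref{eq:V},
\[
E_0[\one_\Omega\log V]\le E_0\log(1+\one_\Omega V)\le C_1s\ell+\log3.
\]
We conclude that
\[
E_0\,\hat Q_{-k}(B)\le P_0(\Omega^c)+\frac{(C_1+C_2)s\ell+\log3}{\alpha m\ell},
\]
which proves the proposition.\qed

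\subsection{Proof of Theorem \ref{thm:bvm}}

\noindent\textbf{Step 1: Contraction of $\theta$.}
Apply Proposition \ref{prop:contraction} with $m=\rho_ns$ if $s\ge1$. If $s=0$, take $m=1/2$, for which $\tilde\phi(m)=\infty$ and $B^c=\{\theta^0\}$. In both cases $E_0\hat Q_{-k}(B)\to0$, and $\|h\|_1\le\rho_ns\sqrt{\log d}/\|W\|$ for $\theta\notin B$. For such $\theta$,
\[
\|L^{-1}\Gamma h\|_2=\|X_{1:k}\Gamma h\|_2=\|HX_{-k}h\|_2\le\|HX_{-k}\|\|h\|_1\le\eta_n.
\]

\medskip\noindent\textbf{Step 2: The Gaussian limit.}
Since $z=\beta^0_{1:k}+\Gamma\theta^0+\Sigma X_{1:k}^T\eps$, definition \eqref{eq:centre} gives
\[
L^{-1}(\beta_{1:k}-\hat\beta)=U-T,\qquad T=L^{-1}\Gamma h+r_n.
\]
For fixed data, $U$ and $T$ are independent under $\hat Q$. By \eqref{eq:posterior}, $U$ has density proportional to $\varphi_ke^\psi$, where $\psi(u)=\log g(z+Lu)-\log g(z)$ satisfies $|\psi(u)|\le c\|L\|_{(1)}\|u\|_1$. Lemma \ref{lem:gauss} below and Step 1 now give
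\[
\Delta_n\le2ck\|L\|_{(1)}+\hat Q_{-k}(B)+\eta_n+\|r_n\|_2.
\]
All four terms tend to zero in $P_0$-probability.\qed

\subsection{A technical lemma}

\begin{lemma}\label{lem:gauss}
Let $U$ and $T$ be independent random vectors in $\R^k$. If $U$ has density proportional to $\varphi_ke^\psi$, where $|\psi(u)|\le b\|u\|_1$ for all $u$, then
\[
\|\Law(U-T)-\N_k(0,I_k)\|_{TV}\le2kb+E\min(1,\|T\|_2).
\]
\end{lemma}

\begin{proof}
Let $Z\sim\N_k(0,I_k)$ be independent of $T$. Both $\varphi_k$ and the density of $U$ lie above the function $\varphi_k(u)e^{-b\|u\|_1}/Ee^{b\|Z\|_1}$. As $Ee^{\pm b|Z_1|}=2e^{b^2/2}\Phi(\pm b)$, this function has integral $(\Phi(-b)/\Phi(b))^k$. Thus
\[
\|\Law(U)-\Law(Z)\|_{TV}\le1-\Big(\frac{\Phi(-b)}{\Phi(b)}\Big)^k\le k\,\frac{\Phi(b)-\Phi(-b)}{\Phi(b)}\le2kb.
\]
For fixed $t\in\R^k$, the laws of $U-t$ and $Z-t$ are at this same distance, while
\[
\|\Law(Z-t)-\Law(Z)\|_{TV}=2\Phi(\|t\|_2/2)-1\le\min(1,\|t\|_2).
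\]
Add the two bounds and integrate $t$ against the law of $T$.
\end{proof}

\section{An example with non-Gaussian noise}\label{sec:noise}

We justify the negative statement in Remark \ref{rem:noise}. Let $k=1$, $p=n$ and $\ell=\log d$, and let $e_1,\dots,e_n$ be the standard basis. Take $X_1=e_1$, $X_i=e_i+e_1/\ell$ for $i\ge2$, and $\beta^0=e_2$. Take $g\propto1$, $\lambda=1$, and $\nu$ binomial with success odds $d^{-2}$. Then $W$ has orthonormal columns, $\|HX_{-1}\|=1/\ell$ and $d^{-3}\le\nu(j)/\nu(j-1)\le d^{-1}$. All the conditions on the prior and the design therefore hold with $\rho_n=\log\ell$, including those of \citet{CLRT}.

Put $y=3\sqrt\ell$. Let the $\eps_i$ be independent, equal to $\pm y$ with probability $1/(2y^2)$ each, and zero otherwise. They have mean zero and variance one, and $\|W^T\eps\|_\infty\le3\|W\|\sqrt\ell$ always.

The posterior of $\theta$ is a product, so the VB problem separates over coordinates. With probability tending to one, at least $d/(20\ell)$ indices $i\ge3$ have $Y_i=y$. For each of them, the posterior of $\beta_i$ is proportional to
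\[
d^{-9/2}\delta_0(dt)+a\,e^{-2t_-}\varphi_1(t-y+1)\,dt,\qquad a=\sqrt{\pi/2}\;d^{-2}e^{1/2-y},
\]
where $t_-=\max(0,-t)$. The divergence of $\N(y-1,1)$ from this posterior is at most $2E(Z_1+y-1)_-+d^{-9/2}/a\to0$, where $Z_1\sim\N(0,1)$. The VB factor does at least as well. By Pinsker's inequality $\|P-Q\|_{TV}^2\le\frac12\KL(P\|Q)$, applied twice, it is within $o(1)$ of $\N(y-1,1)$ in total variation. Its inclusion probability and its slab variance thus both tend to one, uniformly over these indices.

Under $\hat Q$ and given $S_\theta$, the target $\beta_1$ is Gaussian with variance $1+\ell^{-2}\sum_{i\in S_\theta}\tau_i^2$. With probability tending to one this is at least $d/(80\ell^3)$, which diverges. The largest $\hat Q$-mass of an interval of fixed length therefore tends to zero in probability. Since $L=1$, the BvM fails for every choice of centring.

\end{document}
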